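# A Short Proof of Order-Optimal Convergence for Hierarchical MLMC Neural Actor-Critic in Average-Reward CMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naskar and Aggarwal (2026) introduced a primal-dual natural actor-critic method with a hierarchical multilevel Monte Carlo (MLMC) neural critic for average-reward constrained Markov decision processes (CMDPs). Their main theorem bounds its optimality gap and constraint violation by $\widetilde O(T^{-1/2})$, up to approximation errors. We give a short, self-contained proof for the same algorithm, with the same rate and confidence. We compare the critic with the equilibrium of temporal-difference (TD) learning constrained to the projection ball. Two applications of Cauchy–Schwarz show that this equilibrium gives the policy gradient to within $4G_1\sqrt{\varepsilon_{\rm app}}$, where $G_1$ bounds the score and $\varepsilon_{\rm app}$ is the critic approximation error. One estimate then handles both MLMC layers, and one potential gives both conclusions.

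## 1 Introduction

An average-reward CMDP asks for the best long-run reward among policies that meet a long-run constraint. To reach accuracy $T^{-1/2}$ from about $T$ samples, a primal-dual method makes about $T$ updates, each at polylogarithmic cost. The updates may be noisy, but their bias must be of order $T^{-1/2}$.

Naskar and Aggarwal (2026), henceforth NA, achieve this with a neural critic by randomizing both trajectory lengths and training times. Theirs is the only proof of the result that we know. It tracks the critic's parameter and its linearization error separately through the outer MLMC layer, and it imports several results from earlier analyses. Table 1 lists our replacements.

| Task | NA | This paper |
|---|---|---|
| Gap and violation | Three lemmas and an imported duality lemma | One potential and a mixture of occupancy measures |
| Natural gradient | Five error quantities and an imported recursion theorem | One noise term and a geometric sum |
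| Critic approximation | An adaptation of Ke et al. (2024) | Cauchy–Schwarz, twice |
| Critic convergence | A block matrix and an auxiliary linear process | One descent inequality |
| Outer MLMC layer | Separate bounds for parameters and remainders | The inner layer's lemma, applied to the output |

*Table 1: The two proofs compared.*

The savings come from three choices.

- **A Constrained Target:** The critic's target lies in the projection ball by definition. Its defining inequality gives both the convergence of the critic and the accuracy of the resulting gradient.
- **Conditioning on the Critic:** Given the critic, the natural-gradient loop solves a linear system whose solution is affine in the critic function. Only that function's mean and second moment matter.
- **A Joint Potential:** Adding the primal and dual potentials cancels the term containing the running multiplier.

### 1.1 Related Works

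**Average-Reward Constrained MDPs:** Ganesh et al. (2025) and Xu et al. (2025) separate the bias of the actor's direction from its second moment, as NA and we do. Our primal inequality is the regret argument of Agarwal et al. (2021), used for constraints by Ding et al. (2020). Joint potentials are standard for saddle-point problems (Nemirovski et al., 2009).

**TD Learning with Neural Critics:** Bertsekas (2011) treats constrained TD equilibria as variational inequalities. Cai et al. (2019) and Ke et al. (2024) use them for discounted neural TD, and the latter also work in the span of the features. The Dirichlet seminorm appears in the TD analyses of Ollivier (2018), Liu and Olshevsky (2021), and Tian et al. (2023). We combine the classical Galerkin (Céa) argument in this seminorm with an identity for the score, equation (15). The descent inequality is that of projected TD (Bhandari et al., 2018). Our linearization proof follows the mechanism identified by Liu et al. (2020).

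**MLMC-Based Estimation:** We use the randomized telescoping estimator of Blanchet and Glynn (2015). Dorfman and Levy (2022) applied it to Markovian trajectories, and Asi et al. (2021) to optimization horizons. Lemma 5 is their calculation.

## 2 Problem Setup

The CMDP has finite state and action sets $\mathcal S,\mathcal A$ and kernel $\mathcal P$. The reward $r$ takes values in $[0,1]$ and the cost $c$ in $[-1,1]$. We write $z=(s,a)$, and $u$ stands for either $r$ or $c$.

**Assumption 1 (Ergodicity).** Each stationary policy induces an irreducible, aperiodic state chain.

Let $\tau<\infty$ be the uniform mixing time at total-variation threshold $1/4$. Let $\nu^\pi$ be the stationary law of $z$ under $\pi$, and put $J_u^\pi=\mathbb E_{\nu^\pi}u$. The stationary policy $\pi^*$ maximizes $J_r^\pi$ subject to $J_c^\pi\ge0$. Its occupancy measure and values are $\nu^*$ and $J_u^*$.

The actor uses policies $\pi_\theta$, $\theta\in\Theta$. Its update is unprojected, so $\Theta$ is understood to be $\mathbb R^d$ or a convex set containing the iterates.

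**Assumption 2 (Slater Condition).** Some $\bar\theta\in\Theta$ has $J_c^{\bar\theta}\ge\delta$, where $\delta\in(0,1)$.

### 2.1 Primal-Dual Natural Policy Gradient

Under $\mathbb E_\theta$, the pair $(z,z')$ is a stationary transition of $\pi_\theta$, and $\bar a\sim\pi_\theta(\cdot|s)$ is a fresh action. Fix a solution of the Bellman equation

$$Q_u^\theta(z)=u(z)-J_u^\theta+\mathbb E_\theta[Q_u^\theta(z')\mid z].\tag{1}$$

The advantage is $A_u^\theta(s,a)=Q_u^\theta(s,a)-\sum_{\bar a}\pi_\theta(\bar a|s)Q_u^\theta(s,\bar a)$. The score $\chi_\theta(z)=\nabla_\theta\ln\pi_\theta(a|s)$ has mean zero given $s$. The Fisher matrix and the natural policy gradient (NPG) are

$$F(\theta)=\mathbb E_\theta[\chi_\theta(z)\chi_\theta(z)^\top],\qquad w^*_{\theta,\lambda}=F(\theta)^\dagger(\nabla J_r^\theta+\lambda\nabla J_c^\theta).$$

For a function $f$ on $\mathcal S\times\mathcal A$, define

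$$g_u(f)=\mathbb E_\theta\big[\chi_\theta(z)\big(u(z)+f(z')\big)\big].\tag{2}$$

The policy gradient theorem (Sutton et al., 1999) states that $\nabla J_u^\theta=\mathbb E_\theta[\chi_\theta(z)Q_u^\theta(z)]$. By (1), this equals $g_u(Q_u^\theta)$.

### 2.2 Neural Critic Estimation

Given features with $\|\phi(z)\|\le1$, each critic is a network of width $m$ and depth $L$:

$$q_0=\phi(z),\qquad q_i=m^{-1/2}\sigma(W_iq_{i-1}),\qquad Q(z,\zeta)=\omega\,b^\top q_L.$$

The vector $\zeta$ stacks $W_1,\dots,W_L$, and its initial value $\zeta_0$ has independent $\mathcal N(0,1)$ entries. The vector $b$ consists of independent uniform signs and is not trained. NA define the network with $\omega=m^{-1/2}$. We also cover the usual neural tangent kernel (NTK) scale $\omega=1$.

**Assumption 3 (Smooth Activation).** Both $\sigma$ and $\sigma'$ are Lipschitz.

Put $\psi(z)=\nabla_\zeta Q(z,\zeta_0)$ and $f_x(z)=Q(z,\zeta_0)+\psi(z)^\top x$. The linearized class is $\{f_x:\|x\|\le R\}$. Set

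$$\mathcal V=\operatorname{span}\{\psi(z):z\in\mathcal S\times\mathcal A\},\qquad\mathcal C=\{x\in\mathcal V:\|x\|\le R\}.$$

Projecting $x$ orthogonally onto $\mathcal V$ leaves $f_x$ unchanged, so the class equals $\{f_x:x\in\mathcal C\}$. These objects depend on $u$ through the initialization, which we suppress.

## 3 Algorithm

We restate NA's algorithm, HiMLMC-PD-NAC. Given $Y_0,\dots,Y_N$, draw an independent level $U$ with $\mathbb P(U=j)=2^{-j}$ for $j\ge1$, and put

$$\mathsf M(Y)=Y_0+\mathbf 1_{\{U\le N\}}2^U(Y_U-Y_{U-1}).\tag{3}$$

Only the terms that appear are computed.

For a function $X(z,\bar a,z')$, let $\widehat X$ denote (3) when $Y_j$ is the average of $X$ over the first $2^j$ transitions of a trajectory of the current policy, and $N=\lfloor\log_2T_{\max}\rfloor$. Each inner iteration uses a new level and trajectory. The starting state may depend on the past.

Starting from $\theta_0$ and $\lambda_0=0$, the outer loop performs, for $0\le k<K$,

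$$\theta_{k+1}=\theta_k+\alpha w_k,\qquad\lambda_{k+1}=\Pi_{[0,2/\delta]}(\lambda_k-\beta\hat\eta_c).\tag{4}$$

The estimates $\hat\eta_c$ and $w_k$ are computed under $\pi_{\theta_k}$ as follows.

### 3.1 Critic Estimator

A *vanilla run* of horizon $H$ starts from $\eta_0=0$ and $x_0=0$. With $\gamma=\gamma_{\xi,H}$, it iterates

$$\begin{aligned}
\eta_{h+1}&=\eta_h-\gamma c_\gamma(\eta_h-\widehat u),\qquad x_{h+1}=\Pi_{\{\|x\|\le R\}}(x_h-\gamma\widehat X_h),\\
X_h(z,z')&=\psi(z)\big[\eta_h-u(z)+Q(z,\zeta_0+x_h)-Q(z',\zeta_0+x_h)\big].
\end{aligned}\tag{5}$$

It outputs $\eta_H$ and the function $Q(\cdot,\zeta_0+x_H)$.

The critic $(\hat\eta_u,\hat Q_u)$ is (3), with $Y_j$ the output for horizon $H_02^j$ and $N=\lfloor\log_2(H_{\max}/H_0)\rfloor$. The runs may share trajectories.

### 3.2 NPG Estimator

Starting from $w^0=0$, iterate $w^{h+1}=w^h-\gamma_w\widehat Z_h$, where

$$\begin{aligned}
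Z_h(z,\bar a,z')&=\chi_{\theta_k}(z)\big[\chi_{\theta_k}(z)^\top w^h-\Gamma_r-\lambda_k\Gamma_c\big],\\
\Gamma_u&=u(z)-\hat\eta_u+\hat Q_u(z')-\hat Q_u(s,\bar a).
\end{aligned}\tag{6}$$

The output is $w_k=w^{H_w}$.

## 4 Assumptions and Main Results

NA's remaining assumptions hold for all $\theta\in\Theta$, $\lambda\in[0,2/\delta]$ and $u\in\{r,c\}$.

**Assumption 4 (Score Function).** For each $z$, $\|\chi_\theta(z)\|\le G_1$, and $\chi_\theta(z)$ is $G_2$-Lipschitz in $\theta$.

**Assumption 5 (Fisher Non-Degeneracy).** $F(\theta)\succeq\mu_FI$, with $\mu_F>0$.

**Assumption 6 (Policy Parametrization Error).** $\mathbb E_{\nu^*}[(\chi_\theta^\top w^*_{\theta,\lambda}-A_r^\theta-\lambda A_c^\theta)^2]\le\varepsilon_{\rm bias}$.

**Assumption 7 (Critic Approximation Error).** $\min_{\|x\|\le R}\mathbb E_\theta[(f_x(z)-Q_u^\theta(z))^2]\le\varepsilon_{\rm app}$.

NA's theorem uses a "suitable" constant $\mu_\phi>0$. At their scale $\omega=m^{-1/2}$, we allow every positive constant. At $\omega=1$, we call $\mu_\phi$ suitable if, for both critics,

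$$\mathbb E_\theta\big[x^\top\psi(z)(\psi(z)-\psi(z'))^\top x\big]\ge\mu_\phi\|x\|^2\qquad(\theta\in\Theta,\ x\in\mathcal V).\tag{7}$$

This follows from the condition $A(\theta)\succeq\mu_\phi I$ by which NA choose $\mu_\phi$ in the proof of their Lemma 4. Like Assumption 7, it refers to the realized initialization.

**Theorem 1 (NA, Theorem 1).** *Let Assumptions 1–7 hold, let $\mu_\phi$ be suitable, and fix $C>0$. Take $c_\gamma=\mu_\phi$ and*

$$\gamma_{\xi,H}=\frac{2\ln T}{\mu_\phi H},\quad\gamma_w=\frac{2\ln T}{\mu_FH_w},\quad\alpha=\beta=\frac1{\sqrt K},\quad H_0=1+\lfloor4\ln T\rfloor,$$

$$m=H_{\max}=T_{\max}=K=\varTheta(T),\quad R=\varTheta(\ln T),\quad H_w=\varTheta(\ln^2T).$$

*For $\varepsilon\in(0,1/2)$, with probability at least $1-2\varepsilon-4Le^{-Cm}$ over the initialization,*

$$\max\Big\{J_r^*-\frac1K\sum_{k<K}\mathbb EJ_r^{\theta_k},\ -\frac1K\sum_{k<K}\mathbb EJ_c^{\theta_k}\Big\}
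=\widetilde O\Big(\frac{\ln(1/\varepsilon)}{\sqrt T}+\sqrt{\varepsilon_{\rm bias}}+\sqrt{\varepsilon_{\rm app}}\Big).\tag{8}$$

*Expectations are conditional on the initialization.*

**Remark 1 (Sample Cost and Mixing Time).** A trajectory has expected length $O(\ln T)$, and a critic call makes $O(H_0\ln T)$ iterations on average. The expected total is $O(T\ln^3T)$ transitions. The constants in $\varTheta(\cdot)$ are arbitrary, so choosing them requires no knowledge of $\tau$.

**Remark 2 (Output Scale).** When $\omega=m^{-1/2}$, Lemma 7 shows that the whole critic class shrinks to zero as $m$ grows. Then $\varepsilon_{\rm app}$ is small only if the value functions are. We include $\omega=1$ so that the argument does not rest on this degeneracy.

**Remark 3 (The Constant $c_\gamma$).** NA's theorem leaves $c_\gamma$ unspecified, and their Lemma 4 takes it large. With the stated $H_0$, however, $c_\gamma>4\mu_\phi$ makes the base recursion for $\eta$ unstable for large $T$. We use only $\mu_\phi\le c_\gamma\le1/\gamma_{\xi,H_0}$. Any larger constant is therefore covered if $H_0$ is enlarged in proportion.

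## 5 Proof Outline

We pass from the outer loop to the critic in four steps. The appendices contain the complete proofs.

Constants in $O(\cdot)$ may depend on the fixed problem and algorithm data, but not on $T$, $\varepsilon$, $\varepsilon_{\rm bias}$ or $\varepsilon_{\rm app}$. The symbols $\lesssim$ and $\widetilde O$ also hide powers of $\ln T$. Since the left side of (8) is at most $1$, we may assume that $T$ exceeds any given constant. We write $\mathbb E_k$ and $\mathbb E_h$ for conditioning on everything before outer iteration $k$ and inner iteration $h$, respectively.

Put $\ell=\ln(e/\varepsilon)$. We fix an initialization at which both networks satisfy, for all $z$ and $\|x\|\le R$,

$$\|\psi(z)\|\lesssim\omega,\qquad|Q(z,\zeta_0)|\lesssim\omega\sqrt\ell,\qquad|Q(z,\zeta_0+x)-f_x(z)|\lesssim\omega\sqrt{\ell/m}.\tag{9}$$

By Lemma 7, this event has the probability stated in Theorem 1.

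**Step 1. Optimality Gap and Constraint Violation:** Both reduce to a bias and a second moment. Write $w_k^*=w^*_{\theta_k,\lambda_k}$.

**Lemma 1 (Primal-Dual Bound).** *Suppose that at every outer iteration*

$$\|\mathbb E_kw_k-w_k^*\|+|\mathbb E_k\hat\eta_c-J_c^{\theta_k}|\le\Delta,\qquad\mathbb E_k\|w_k\|^2+\mathbb E_k\hat\eta_c^2\le M.$$

*Then the left side of (8) is $O\big(\sqrt{\varepsilon_{\rm bias}}+\Delta+(1+M)/\sqrt K\big)$.*

**Step 2. NPG Estimator:** We compare $w_k$ with the solution of the system that the loop actually samples. Put

$$\bar w=F(\theta_k)^{-1}\big[g_r(\hat Q_r)+\lambda_kg_c(\hat Q_c)\big],\qquad B=1+\sum_u\big(|\hat\eta_u|+\|\hat Q_u\|_\infty\big).$$

**Lemma 2 (NPG Bounds).** *There is a constant $c_0$ such that, if $H_w\ge c_0\ln^2T$, then conditionally on everything before the NPG loop,*

$$\mathbb E\|w_k\|^2=O(B^2),\qquad\|\mathbb Ew_k-\bar w\|\lesssim B/\sqrt T.$$

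NA's proof needs a similar lower bound on $H_w$, through the stepsize condition of their Lemma 7. Appendix G removes it from Theorem 1.

**Step 3. The Critic's Target:** Fix $\theta=\theta_k$ and $u$. The mean TD direction of the linearized critic is

$$v(x)=\mathbb E_\theta\big[\psi(z)\big(J_u^\theta-u(z)+f_x(z)-f_x(z')\big)\big].$$

**Lemma 3 (Constrained Equilibrium).** *There is an $x^*\in\mathcal C$ with*

$$\langle v(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in\mathcal C.\tag{10}$$

*The function $f_u^*=f_{x^*}$ satisfies $\|g_u(f_u^*)-\nabla J_u^\theta\|\le4G_1\sqrt{\varepsilon_{\rm app}}$.*

**Step 4. Critic Estimator:** Every vanilla run approaches this same target.

**Lemma 4 (Vanilla-Critic Bounds).** *For $H_0\le H\le H_{\max}$, a run of horizon $H$ satisfies*

$$\mathbb E_k|\eta_H-J_u^\theta|^2\lesssim1/H,\qquad\mathbb E_k\|Q(\cdot,\zeta_0+x_H)-f_u^*\|_\infty^2\lesssim\ell/H.$$

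These bounds contain no $\varepsilon_{\rm app}$ term for the weight $2^U$ to amplify. They decay like the squared error of a sample mean, which is why one MLMC lemma serves both layers. Appendix E combines the four steps.

## 6 Conclusion

The actor needs only two facts about the critic. Its runs approach a fixed function at mean-square rate $1/H$, and that function gives an accurate policy gradient. The constrained TD equilibrium supplies both, and NA's theorem follows by elementary estimates.

# Supplementary Materials

## A Optimality Gap and Constraint Violation: Proof of Lemma 1

Fix $\lambda\in[0,2/\delta]$. Define the nonnegative potentials

$$\Psi_k=-\mathbb E_{\nu^*}\ln\pi_{\theta_k}(a|s),\qquad\Lambda_k=\tfrac12(\lambda_k-\lambda)^2.$$

Recall that $\beta=\alpha$. Assumption 4 and nonexpansiveness of the projection in (4) give

$$\begin{aligned}
\Psi_k-\Psi_{k+1}&\ge\alpha\,\mathbb E_{\nu^*}[\chi_{\theta_k}]^\top w_k-\tfrac12G_2\alpha^2\|w_k\|^2,\\
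\Lambda_k-\Lambda_{k+1}&\ge\alpha(\lambda_k-\lambda)\hat\eta_c-\tfrac12\alpha^2\hat\eta_c^2.
\end{aligned}\tag{11}$$

Averaging (1) over $\nu^*$ shows that $\mathbb E_{\nu^*}A_u^\theta=J_u^*-J_u^\theta$. Assumption 6 and $J_c^*\ge0$ therefore imply

$$\mathbb E_{\nu^*}[\chi_{\theta_k}]^\top w_k^*\ge J_r^*-J_r^{\theta_k}-\lambda_kJ_c^{\theta_k}-\sqrt{\varepsilon_{\rm bias}}.$$

Add the two lines of (11) and apply $\mathbb E_k$. The terms $\lambda_kJ_c^{\theta_k}$ cancel, leaving

$$J_r^*-J_r^{\theta_k}-\lambda J_c^{\theta_k}\le\frac{\mathbb E_k[\Psi_k+\Lambda_k-\Psi_{k+1}-\Lambda_{k+1}]}{\alpha}+\sqrt{\varepsilon_{\rm bias}}+O(\Delta+\alpha M).$$

Put $\bar\nu=K^{-1}\sum_{k<K}\mathbb E\nu^{\theta_k}$ and $\bar J_u=\mathbb E_{\bar\nu}u$. Telescoping gives, uniformly in $\lambda$,

$$J_r^*-\bar J_r-\lambda\bar J_c\le E,\qquad E=O\big(\sqrt{\varepsilon_{\rm bias}}+\Delta+(1+M)/\sqrt K\big).\tag{12}$$

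Taking $\lambda=0$ bounds the optimality gap.

For the violation, suppose $t=-\bar J_c>0$. Occupancy measures are exactly the distributions satisfying $\sum_a\nu(s',a)=\sum_z\nu(z)\mathcal P(s'|z)$, because such a $\nu$ is stationary for the policy $\nu(a|s)$. They therefore form a convex set.

It follows that $(\delta\bar\nu+t\nu^{\bar\theta})/(\delta+t)$ is an occupancy measure. Its cost is nonnegative, and its reward is at least $\delta\bar J_r/(\delta+t)$. By optimality of $\pi^*$,

$$\bar J_r\le(1+t/\delta)J_r^*\le J_r^*+t/\delta.$$

Now (12) with $\lambda=2/\delta$ gives $t\le\delta E$. ∎

## B NPG Estimator Analysis: Proof of Lemma 2

Write $F=F(\theta_k)$ and $y_h=w^h-\bar w$, and note that $\|\bar w\|=O(B)$. The score has mean zero given $(s,\bar a)$, so the terms $\hat\eta_u$ and $\hat Q_u(s,\bar a)$ drop out of the stationary mean of (6). Hence

$$\mathbb E_{\theta_k}Z_h=Fy_h,\qquad\|Z_h\|=O(B+\|y_h\|).$$

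Thus $y_{h+1}=(I-\gamma_wF)y_h+\gamma_wn_h$, with $n_h=\mathbb E_{\theta_k}Z_h-\widehat Z_h$.

Let $S=\max_{h\le H_w}\|y_h\|_{L^2}$. This is finite because the weights in (3) are bounded. For large $T$ we have $F\preceq G_1^2I\preceq\gamma_w^{-1}I$. By Lemma 5(b), Lemma 6 then applies with $V=O(\kappa(B+S)^2)$, where $\kappa=O(\ln T)$. It gives

$$S\le O(B)+O\big(\sqrt{\kappa/T}+\sqrt{\kappa\gamma_w}\big)(B+S).\tag{13}$$

Since $\kappa\gamma_w=O(1/c_0)$, the coefficient of $B+S$ is at most $1/2$ for large $c_0$ and $T$. So $S=O(B)$, which proves the first claim. The bound on the mean in Lemma 6 now reads

$$\|\mathbb Ey_{H_w}\|\le T^{-2}\|\bar w\|+O\big(B\sqrt{\kappa/T}\big),$$

which proves the second. ∎

## C The Critic's Target: Proof of Lemma 3

By Brouwer's theorem, the continuous map $x\mapsto\Pi_{\mathcal C}(x-v(x))$ has a fixed point $x^*$ in the compact convex set $\mathcal C$. The optimality condition for this projection is (10).

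Put $e=f_{x^*}-Q_u^\theta$. By stationarity, its Dirichlet seminorm $D$ satisfies

$$D^2:=\mathbb E_\theta\big[(e(z)-e(z'))^2\big]=2\,\mathbb E_\theta\big[e(z)(e(z)-e(z'))\big].$$

By (1), $v(x^*)=\mathbb E_\theta[\psi(z)(e(z)-e(z'))]$. Choose $x^\circ\in\mathcal C$ attaining the minimum in Assumption 7, and put $e^\circ=f_{x^\circ}-Q_u^\theta$. Since $\psi^\top(x^\circ-x^*)=e^\circ-e$, inequality (10) at $x^\circ$ and Cauchy–Schwarz give

$$\tfrac12D^2\le\mathbb E_\theta\big[e^\circ(z)(e(z)-e(z'))\big]\le\sqrt{\varepsilon_{\rm app}}\,D.\tag{14}$$

Hence $D\le2\sqrt{\varepsilon_{\rm app}}$.

Next, writing $\chi=\chi_\theta$, we have

$$g_u(f_u^*)-\nabla J_u^\theta=\mathbb E_\theta[\chi(z)e(z')]=\mathbb E_\theta\big[(\chi(z)+\chi(z'))(e(z')-e(z))\big].\tag{15}$$

To check the last equality, expand the product. The terms $\chi(z')e(z')$ and $\chi(z)e(z)$ have equal means by stationarity. The term $\chi(z')e(z)$ has mean zero because $\mathbb E_\theta[\chi(z')\mid z,s']=0$.

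By Cauchy–Schwarz, (15) has norm at most $2G_1D\le4G_1\sqrt{\varepsilon_{\rm app}}$. ∎

## D Critic Estimator Analysis: Proof of Lemma 4

Write $J=J_u^\theta$, $\mu=\mu_\phi$, $\gamma=\gamma_{\xi,H}$ and $\mathbb E=\mathbb E_k$. The parameter choices give

$$\gamma\mu\le\gamma c_\gamma\le1,\qquad\gamma\mu H=2\ln T,\qquad H\le m=O(T).$$

We use the first half of the run for $\eta_h$ and the second half for $x_h$.

**The average.** We have $\eta_{h+1}-J=(1-\gamma c_\gamma)(\eta_h-J)+\gamma c_\gamma(\widehat u-J)$. Lemmas 5(b) and 6, with $F=1$ and stepsize $\gamma c_\gamma$, give

$$\|\eta_h-J\|_{L^2}\le T^{-2h/H}+\sqrt{\kappa/T}+\sqrt{\kappa\gamma c_\gamma}\lesssim H^{-1/2}\qquad(\lfloor H/2\rfloor\le h\le H).\tag{16}$$

The case $h=H$ is the first claim.

**The function.** By (9),

$$\|Q(\cdot,\zeta_0+x_H)-f_u^*\|_\infty\lesssim\omega\|x_H-x^*\|+\sqrt{\ell/m}.$$

If $\omega=m^{-1/2}$, the bound $\|x_H-x^*\|\le2R$ finishes the proof. If $\omega=1$, it remains to show that $\mathbb E\|x_H-x^*\|^2\lesssim\ell/H$.

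Each $\widehat X_h$ lies in $\mathcal V$, and projection onto the ball is a rescaling. Hence $x_h\in\mathcal C$. By (10) and (7),

$$\langle v(x_h),x_h-x^*\rangle\ge\langle v(x_h)-v(x^*),x_h-x^*\rangle\ge\mu\|x_h-x^*\|^2.\tag{17}$$

From (5) and (9),

$$\|X_h\|\lesssim\sqrt\ell+|\eta_h-J|,\qquad\|\mathbb E_\theta X_h-v(x_h)\|\lesssim|\eta_h-J|+\sqrt{\ell/m}.$$

For $h\ge\lfloor H/2\rfloor$, Lemma 5(b) and (16) therefore yield

$$\mathbb E\|\widehat X_h\|^2\lesssim\ell,\qquad\mathbb E\|\mathbb E_h\widehat X_h-v(x_h)\|^2\lesssim\ell/H.$$

Put $d_h=\mathbb E\|x_h-x^*\|^2$. The projection fixes $x^*$ and is nonexpansive. Expanding the square, then using (17) and Young's inequality, we obtain for these $h$

$$\begin{aligned}
d_{h+1}&\le d_h-2\gamma\,\mathbb E\langle\mathbb E_h\widehat X_h,x_h-x^*\rangle+\gamma^2\mathbb E\|\widehat X_h\|^2\\
&\le(1-\gamma\mu)d_h+\frac\gamma\mu\mathbb E\|\mathbb E_h\widehat X_h-v(x_h)\|^2+\gamma^2\mathbb E\|\widehat X_h\|^2\\
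&\le(1-\gamma\mu)d_h+\gamma\,\widetilde O(\ell/H).
\end{aligned}$$

Iterating over the last $\lceil H/2\rceil$ steps gives $d_H\le4R^2/T+\widetilde O(\ell/H)\lesssim\ell/H$. ∎

## E Proof of Theorem 1

Assume here that $H_w\ge c_0\ln^2T$. Smaller constants are treated in Appendix G.

For the analysis, generate the vanilla runs at all horizons $H_02^j$, independently of the outer level. Apply Lemma 5(a) to their outputs, using Lemma 4 and $H_02^N>H_{\max}/2$. This gives

$$|\mathbb E_k\hat\eta_u-J_u^{\theta_k}|+\|\mathbb E_k\hat Q_u-f_u^*\|_\infty\lesssim\sqrt{\ell/T},\qquad\mathbb E_kB^2\lesssim\ell.$$

The second bound also uses $\|f_u^*\|_\infty\lesssim\sqrt\ell$, which follows from (9).

The map $g_u$ is affine and $G_1$-Lipschitz in the sup norm. So $\mathbb E_kg_u(\hat Q_u)=g_u(\mathbb E_k\hat Q_u)$, and Lemma 3 yields

$$\|\mathbb E_k\bar w-w_k^*\|\lesssim\sqrt{\ell/T}+\sqrt{\varepsilon_{\rm app}}.$$

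Averaging Lemma 2 over the critics gives

$$\|\mathbb E_kw_k-\mathbb E_k\bar w\|\lesssim\sqrt{\ell/T},\qquad\mathbb E_k\|w_k\|^2\lesssim\ell.$$

Lemma 1 thus applies with $\Delta\lesssim\sqrt{\ell/T}+\sqrt{\varepsilon_{\rm app}}$ and $M\lesssim\ell$. Since $1\le\ell=O(\ln(1/\varepsilon))$, this proves (8). ∎

## F Technical Lemmas

**Lemma 5 (MLMC Bounds).**

*(a) In any norm, if $\mathbb E\|Y_j-y\|^2\le V2^{-j}$ for $0\le j\le N$ and a fixed $y$, then*

$$\|\mathbb E\mathsf M(Y)-y\|^2\le V2^{-N},\qquad\mathbb E\|\mathsf M(Y)-y\|^2\le(2+12N)V.$$

*(b) There is a $\kappa=O(\tau\ln T)$ such that, for every $X$ with Euclidean norm at most $G$ and every starting state,*

$$\|\mathbb E\widehat X-\mathbb E_\theta X\|^2\le\kappa G^2/T,\qquad\mathbb E\|\widehat X-\mathbb E_\theta X\|^2\le\kappa G^2.$$

*Proof.* (a) Telescoping gives $\mathbb E\mathsf M(Y)=\mathbb EY_N$, so the first bound follows from Jensen's inequality. Also $\mathbb E\|Y_j-Y_{j-1}\|^2\le6V2^{-j}$, whence

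$$\mathbb E\|\mathsf M(Y)-y\|^2\le2V+2\sum_{j=1}^N2^j\cdot6V2^{-j}.$$

(b) After $i$ steps from any start, the state is within $2^{-\lfloor i/\tau\rfloor}$ of stationarity in total variation (Levin and Peres, 2017, §4.5). Center the samples of $X$ at $\mathbb E_\theta X$. By the Markov property, centered samples at times $t$ and $t+2+i$ have expected inner product at most $4G^22^{-\lfloor i/\tau\rfloor}$. At lags $0$ and $1$ the bound is $4G^2$.

Summing over pairs, an average of $n$ samples has mean-square error $O(\tau G^2/n)$. Apply (a) with $V=O(\tau G^2)$. ∎

**Lemma 6 (Linear Recursion).** *Let $F$ be symmetric with $0\prec\mu I\preceq F\preceq\gamma^{-1}I$. Let $y_{h+1}=(I-\gamma F)y_h+\gamma n_h$ be an adapted process with $y_0$ fixed. Suppose $\mathbb E\|n_h\|^2\le V$ and $\mathbb E\|\mathbb E_hn_h\|^2\le V/T$ for $h<H$. Then, for $h\le H$,*

$$\|\mathbb Ey_h\|\le\rho_h:=e^{-\gamma\mu h}\|y_0\|+\mu^{-1}\sqrt{V/T},\qquad\|y_h\|_{L^2}\le\rho_h+\sqrt{\gamma V/\mu}.$$

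*Proof.* We have $\|I-\gamma F\|\le1-\gamma\mu$ and

$$y_h=(I-\gamma F)^hy_0+\gamma\sum_{j<h}(I-\gamma F)^{h-1-j}n_j.$$

Split each $n_j$ into its conditional mean and a martingale difference. The conditional means contribute at most $\mu^{-1}\sqrt{V/T}$ in $L^2$. The martingale differences are orthogonal. Their contribution has mean zero and second moment at most $\gamma^2V\sum_{i\ge0}(1-\gamma\mu)^{2i}\le\gamma V/\mu$. ∎

**Lemma 7 (NTK Bounds).** *For large $T$, each network satisfies (9) with probability at least $1-\varepsilon-2Le^{-Cm}$.*

*Proof.* By scaling, take $\omega=1$. A standard Gaussian $m\times n$ matrix has operator norm at most $\sqrt m+\sqrt n+t$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). So, outside probability $2Le^{-Cm}$, all initial weights satisfy $\|W_i\|=O(\sqrt m)$. By induction, $\|q_i\|=O(1)$.

Define the backpropagated vectors at initialization by

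$$b_L=b,\qquad b_{i-1}=m^{-1/2}W_i^\top D_ib_i,\qquad D_i=\operatorname{diag}\sigma'(W_iq_{i-1}).$$

Then $\|b_i\|=O(\sqrt m)$. The $i$th block of $\psi(z)$ is $\psi_i=m^{-1/2}D_ib_iq_{i-1}^\top$, which has Frobenius norm $O(1)$. This is the first bound.

The output $b^\top q_L$ and each coordinate of each $b_i$ have the form $\langle y,b\rangle$, where $\|y\|=O(1)$ and $y$ does not depend on $b$. Hoeffding's inequality states that $\mathbb P(|\langle y,b\rangle|>t\|y\|)\le2e^{-t^2/2}$. Take a union bound over these $|\mathcal S||\mathcal A|(Lm+1)$ quantities. Outside probability $\varepsilon$, we get

$$|Q(z,\zeta_0)|+\max_{1\le i\le L}\|b_i\|_\infty\lesssim\sqrt\ell\qquad\text{for all }z.$$

This includes the second bound.

Now perturb the weights by matrices $E_i$ with $\|E_i\|_F\le R\le\sqrt m$. Let $\Delta q_i$ be the resulting change in $q_i$. The $i$th preactivation changes by

$$y_i=W_i\Delta q_{i-1}+E_iq_{i-1}+E_i\Delta q_{i-1}.$$

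Since $\Delta q_0=0$, induction gives $\|y_i\|=O(R)$ and $\|\Delta q_i\|=O(R/\sqrt m)$. Expanding $\sigma$ coordinatewise,

$$\begin{aligned}
b_i^\top\Delta q_i&=m^{-1/2}b_i^\top D_iy_i+O\big(m^{-1/2}\|b_i\|_\infty\|y_i\|^2\big)\\
&=b_{i-1}^\top\Delta q_{i-1}+\langle\psi_i,E_i\rangle+O\big(m^{-1/2}R^2(1+\|b_i\|_\infty)\big).
\end{aligned}$$

Summing over $i$ proves the third bound. ∎

## G An Arbitrary Constant in $H_w$

The constant $c_0$ in Lemma 2 depends on $\tau$. To allow every $H_w=\varTheta(\ln^2T)$, we measure $w_k$ in $L^p$ with $p=2-A/\ln T$. Here $A$ is a large constant, and $T$ is large enough that $p\ge3/2$. Three estimates change.

**The noise.** With $V=O(\tau G^2)$, the calculation in Lemma 5 gives

$$\mathbb E\|\widehat X-\mathbb E_\theta X\|^p\le2V^{p/2}+2\sum_{j\ge1}2^{j(p-1)}(6V2^{-j})^{p/2}=O\big(G^pA^{-1}\ln T\big),$$

with a constant independent of $A$.

**The recursion.** Real martingale differences satisfy $\mathbb E|\sum_j\xi_j|^p\le2\sum_j\mathbb E|\xi_j|^p$ for $1\le p\le2$ (von Bahr and Esseen, 1965). The same holds for Euclidean vectors: take inner products with an independent standard Gaussian vector and average over it.

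Use this in place of orthogonality in Lemma 6, and let $S=\max_h\|y_h\|_{L^p}$ in Appendix B. The conditional-mean term is bounded as before. The martingale term has $p$th moment

$$O\big(\gamma_w^{p-1}A^{-1}\ln T\big)(B+S)^p.$$

We have $\gamma_w=\varTheta(1/\ln T)$, and $\gamma_w^{p-2}\to1$ for fixed $A$. The coefficient is therefore $O(1/A)$ for large $T$. Choosing $A$ large, we absorb $S$ as in (13). This gives $\mathbb E\|w_k\|^p=O(B^p)=O(B^2)$ and the same bias bound as in Lemma 2.

**The potential.** With $t=\alpha\|w_k\|$, the Taylor remainder in the first line of (11) is at most

$$\min\{G_2t^2/2,\ 2G_1t\}=O(t^p).$$

Moreover, $\alpha^p=\alpha^2K^{A/(2\ln T)}=O(\alpha^2)$, with a constant depending on $A$. So Lemma 1 holds with $\mathbb E_k\|w_k\|^p$ in place of $\mathbb E_k\|w_k\|^2$. With this substitution, Appendix E proves (8). ∎
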